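\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Ex}{\mathbf{E}}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}

\title{On D\k{e}bowski's Bound for Hidden Markov Processes: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We consider stationary hidden Markov processes with finitely many
  output symbols and countably many hidden states. D\k{e}bowski
  studied the case where the hidden states form levels, the $m$-th of
  which has at most polynomially many equiprobable states and total
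  probability proportional to $1/(m\log^\alpha m)$. He proved that the
  mutual information between adjacent blocks of length $n$ is then
  $O(n^{2-\alpha})$ for $1<\alpha<2$ and $O(\log n)$ for $\alpha=2$.
  We give a short proof of this theorem, which consists of a pointwise
  inequality, Jensen's inequality, and one tail estimate. The same
  argument allows the levels to be replaced by a tail condition on the
  hidden state distribution, and the block length by the logarithm of
  the number of possible blocks.
\end{abstract}

\section{Introduction}
\label{secIntro}

The memory of a stationary process can be measured by the mutual
information between two adjacent blocks of its symbols. The limit of
this quantity for long blocks is known as excess entropy. Processes
for which the limit is infinite have attracted attention since Hilberg
\cite{Hilberg90} proposed a power law for the entropy of texts, and
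they also figure in the study of complex systems
\cite{Bialek01,CrutchfieldFeldman03}.

Let us recall what is known for hidden Markov processes over a finite
alphabet. Their excess entropy is at most the entropy of the hidden
state, so it is finite when there are finitely many hidden states.
Travers and Crutchfield \cite{TraversCrutchfield14} showed that
countably many states suffice to make it infinite, even for an ergodic
process. D\k{e}bowski \cite{Debowski14} then bounded the rate of
divergence for a family of heavy tailed state distributions, and gave
examples that attain his bound. This bound, Theorem \ref{theoMain}
below, is the main theorem of his paper.

The only earlier proof that we know is the original one. It splits the
probability space according to whether the level of the hidden state
exceeds $2^n$. The cost of splitting is controlled through the triple
information, and the two conditional mutual informations are bounded
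by different arguments. One of them requires evaluating the entropy of
the truncated and renormalized state distribution. A lemma on two
logarithmic series completes the estimate.

The aim of this note is to show that the splitting, and the
calculations that come with it, can be omitted. From \cite{Debowski14}
we keep two observations: the hidden state separates the past from the
future, and a block takes a limited number $M$ of values. We combine
them \emph{before} taking logarithms, by adding two evident
inequalities between probabilities. This gives the usual bound by the
entropy of the hidden state, at the cost of one bit, with $1/M$ added
under the logarithm. A single tail estimate then yields the theorem.

Related bounds are known in information theory. In a study of random
number generation, Hayashi \cite[Theorem 6]{Hayashi08} bounded the
entropy of an $M$-valued function of a source, asymptotically, by the
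mean self-information truncated at $\log M$. Cicalese, Gargano and
Vaccaro \cite{Cicalese18} used majorization to determine the largest
such entropy to within $0.09$ bits for a source over a finite
alphabet. Our Lemma \ref{lemMain} is an elementary relative of these
results, and we claim no novelty for the idea of truncating the
self-information. Neither result is used in the proof.

Section \ref{secResults} contains the statements and Section
\ref{secProofs} contains their proofs.

\section{Results}
\label{secResults}

Throughout, $(Y_i)_{i\in\mathbb{Z}}$ is a stationary Markov process
with a countable state space $\mathbb{Y}$ and marginal distribution
$\pi(y)=P(Y_0=y)$. We observe $X_i=f(Y_i)$, where $f$ is an arbitrary
map from $\mathbb{Y}$ to an alphabet of $D<\infty$ symbols. Neither
ergodicity nor unifilarity is assumed.

Logarithms are binary and $X_k^l=(X_k,\dots,X_l)$. For a discrete
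variable $Y$ and a variable $W$ with finitely many values, the mutual
information is
\begin{align}
  \label{Info}
  I(Y;W)=H(W)-H(W|Y)=\Ex\log\frac{P(W|Y)}{P(W)} .
\end{align}
It is finite even if $H(Y)=\infty$. The object of study is the block
mutual information
\begin{align}
  E(n):=I(X_{-n+1}^0;X_1^n) .
\end{align}
The symbol $O$ refers to the limit of a large argument.

Here is the theorem, with its original assumptions and conclusion. We
call $m$ the level of state $\sigma_{mk}$.

\begin{theorem}[{D\k{e}bowski \cite[Theorem 1]{Debowski14}}]
  \label{theoMain}
  Let $\alpha\in(1,2]$ and let
  $\mathbb{Y}=\{\sigma_{mk}: m\ge 2,\ 1\le k\le r(m)\}$, where
  $r(m)=O(m^p)$ for some $p\in\mathbb{N}$. If
  \begin{align}
    \label{Marginal}
    \pi(\sigma_{mk})=\frac{1}{r(m)}\cdot\frac{C}{m\log^\alpha m},
    \qquad
    C^{-1}=\sum_{m=2}^\infty\frac{1}{m\log^\alpha m},
  \end{align}
  then
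  \begin{align}
    \label{Rate}
    E(n)=
    \begin{cases}
      O(n^{2-\alpha}), & \alpha\in(1,2),
      \\
      O(\log n), & \alpha=2.
    \end{cases}
  \end{align}
\end{theorem}

These rates are the best possible, also among ergodic processes, by
\cite[Propositions 2 and 3]{Debowski14}. We do not revisit those lower
bounds.

The standard inequality $E(n)\le H(Y_0)=\Ex\log(1/\pi(Y_0))$ says
nothing here, since $H(Y_0)=\infty$ under (\ref{Marginal}). We replace
it with
\begin{align}
  \label{Preview}
  E(n)\le 1+\Ex\log\frac{1}{\pi(Y_0)+D^{-n}} ,
\end{align}
which holds for every $\pi$ by Lemma \ref{lemMain} below.

The proof uses the levels only to estimate a tail, and it uses the
block length only to count the possible blocks. So it gives somewhat
more. Let $M(n)$ be the number of values that $X_1^n$ takes with
positive probability, and put $L(n):=2+\lceil\log M(n)\rceil$. We
always have $L(n)=O(n)$.

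\begin{proposition}
  \label{propTail}
  Suppose that for some $\alpha\in(1,2]$ and $A>0$ we have
  \begin{align}
    \label{Tail}
    P\bigl(\pi(Y_0)<2^{-k}\bigr)\le Ak^{1-\alpha},
    \qquad k=1,2,\dots
  \end{align}
  Then
  \begin{align}
    \label{RateL}
    E(n)=
    \begin{cases}
      O(L(n)^{2-\alpha}), & \alpha\in(1,2),
      \\
      O(\log L(n)), & \alpha=2.
    \end{cases}
  \end{align}
  The assumptions of Theorem \ref{theoMain} imply (\ref{Tail}) for
  some $A$.
\end{proposition}

This covers a process whose mutual information grows much more slowly
than (\ref{Rate}) permits.

\begin{example}[Heavy Tailed Periodic Mixture
  \cite{TraversCrutchfield14,Debowski14}]
  Take (\ref{Marginal}) with $r(m)=m$. The hidden process runs
  cyclically through $\sigma_{m1},\dots,\sigma_{mm}$ and never changes
  its level. It emits $1$ in states $\sigma_{mm}$ and $0$ elsewhere. A
  block is determined by the positions of its first two $1$'s, or of
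  all its $1$'s if there are fewer than two. Thus
  $M(n)\le 1+n+\binom{n}{2}$ and $L(n)=O(\log n)$. Proposition
  \ref{propTail} gives $E(n)=O(\log^{2-\alpha}n)$ for $\alpha\in(1,2)$
  and $E(n)=O(\log\log n)$ for $\alpha=2$.
\end{example}

These are the upper bounds of \cite[Proposition 1]{Debowski14}, which
were obtained there by a separate calculation. In the present approach,
the power law of the theorem and the logarithmic law of the example
come from one inequality, applied with two different numbers of
possible blocks.

\section{Proofs}
\label{secProofs}

We first prove (\ref{Preview}), with $D^n$ replaced by any bound on
the number of blocks. No assumption on $\pi$ is needed for this.

\begin{lemma}
  \label{lemMain}
  For every $n\ge 1$ and every real $M\ge M(n)$,
  \begin{align}
    \label{Key}
    E(n)\le 1+\Ex\log\frac{1}{\pi(Y_0)+1/M} .
  \end{align}
\end{lemma}
\begin{proof}
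  Write $W=X_1^n$. By the Markov property, $X_{-n+1}^0$ and $W$ are
  conditionally independent given $Y_0$. Hence $E(n)\le I(Y_0;W)$ by
  the data processing inequality.

  Let $y$ and $w$ be values of $Y_0$ and $W$ that have positive
  probability. Adding the inequalities $P(w|y)\pi(y)\le P(w)$ and
  $P(w|y)/M\le 1/M$, and dividing by $P(w)$, we get
  \begin{align*}
    \frac{P(w|y)}{P(w)}\left(\pi(y)+\frac1M\right)
    \le 1+\frac{1}{MP(w)} .
  \end{align*}
  Evaluated at $(Y_0,W)$, the right hand side has expectation
  $1+M(n)/M\le 2$. So (\ref{Info}) and Jensen's inequality give
  \begin{align*}
    I(Y_0;W)+\Ex\log\left(\pi(Y_0)+\frac1M\right)\le\log 2=1 .
  \end{align*}
  Both terms on the left are finite, and (\ref{Key}) follows.
\end{proof}

\begin{proofof}{Theorem \ref{theoMain}}
  Let $J=\lfloor\log N\rfloor\ge 1$, where $N$ is the level of $Y_0$.
  The event $J=j$ consists of $2^j$ levels, each of probability at
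  most $C2^{-j}j^{-\alpha}$. Hence
  \begin{align}
    \label{TailJ}
    P(J\ge k)\le C\sum_{j=k}^\infty j^{-\alpha}=O(k^{1-\alpha}) .
  \end{align}
  The number $1/\pi(Y_0)=C^{-1}r(N)N\log^\alpha N$ is bounded by a
  polynomial in $N$, and $2\le N<4^J$. So we can fix a constant
  $K>\log D$ such that
  \begin{align}
    \label{Poly}
    \pi(Y_0)\ge 2^{-KJ} .
  \end{align}
  Apply Lemma \ref{lemMain} with $M=2^{Kn}\ge D^n$. Since
  $\pi(Y_0)+1/M\ge 2^{-K\min(J,n)}$, we obtain
  \begin{align*}
    E(n)\le 1+K\Ex\min(J,n)
    =1+K\sum_{k=1}^n P(J\ge k)
    =O\left(\sum_{k=1}^n k^{1-\alpha}\right) .
  \end{align*}
  The last sum is $O(n^{2-\alpha})$ for $\alpha\in(1,2)$ and
  $O(\log n)$ for $\alpha=2$.
\end{proofof}

For the extension, we repeat the last step with the self-information
of the hidden state in place of $J$.

\begin{proofof}{Proposition \ref{propTail}}
  Put $S=\lceil-\log\pi(Y_0)\rceil$ and $L=L(n)$. For an integer $k$,
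  the event $S>k$ is the same as $\pi(Y_0)<2^{-k}$. Moreover,
  $\pi(Y_0)+2^{-L}\ge 2^{-\min(S,L)}$. Thus Lemma \ref{lemMain} with
  $M=2^L$ yields
  \begin{align*}
    E(n)\le 1+\Ex\min(S,L)
    =1+\sum_{k=0}^{L-1}P(S>k)
    \le 2+A\sum_{k=1}^{L-1}k^{1-\alpha} .
  \end{align*}
  As $L\ge 2$, this implies (\ref{RateL}). Finally, under the
  assumptions of Theorem \ref{theoMain}, bounds (\ref{Poly}) and
  (\ref{TailJ}) give
  \begin{align*}
    P\bigl(\pi(Y_0)<2^{-k}\bigr)
    \le P\bigl(J\ge\lceil k/K\rceil\bigr)=O(k^{1-\alpha}) ,
  \end{align*}
  so (\ref{Tail}) holds for a sufficiently large $A$.
\end{proofof}

\end{document}
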